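# Optimal Approximation Factors for Learning Bregman Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Siahkamari et al. (2022) use a Lasso penalty and a fast ADMM solver both for convex regression and for learning a Bregman divergence from class labels. For regression, the penalty yields a risk bound under every bounded design. We show that no algorithm extends such a guarantee to Bregman divergences, and we determine what can be achieved instead. Their estimator can be inconsistent in the plane for all regularization parameters at once. For arbitrary learners, the number of samples needed to come within a factor $\gamma$ of the best divergence of bounded penalty has two sharp thresholds $\alpha\le\beta$. In dimension $d$ it is infinite for $\gamma<\alpha$, $2^{\Theta(d)}$ for $\alpha\le\gamma<\beta$, and $O(\log d)$ for $\gamma\ge\beta$. We characterize both thresholds for all class proportions. The first equals $2$ for up to four classes, and its worst case increases to $1+\sqrt2$ with the number of classes. For balanced classes the thresholds coincide, and a linear support vector machine followed by a histogram attains the optimal factor.

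## 1 Introduction

Several learning problems ask for a convex function that fits the data. Siahkamari et al. (2022) treat three of them with one method: convex regression, difference of convex regression, and Bregman divergence learning. Their penalty for a convex function is
$$\|f\|\triangleq\sum_{l=1}^d\sup_x|\partial_l f(x)|,$$
where the supremum covers all subgradients. Their Proposition 1 bounds the risk of convex regression for any distribution of bounded predictors. They give a solver for the Bregman problem, but no risk bound.

One might expect the missing bound to be routine. Bounded convex functions with $\|f\|\le L$ form a totally bounded class in the uniform norm on the cube. In regression one can therefore approach the best member of this class under every distribution with bounded responses. A Bregman divergence, however, also depends on the gradient of $f$, and gradients can store arbitrarily many labels at almost no cost in $\|f\|$.

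Our goal is to measure the resulting loss exactly. We ask for an expected risk of at most $\gamma\cdot\mathrm{OPT}_L+\epsilon$, where $\mathrm{OPT}_L$ is the least risk of a divergence with $\|f\|\le L$. Our results are as follows.

- The estimator of Siahkamari et al. can be essentially no better than the zero divergence, on a fixed planar distribution where some divergence is nearly perfect. Neither an exact solver nor tuning helps (Theorem 1).
- For all class proportions, the sample complexity is infinite, exponential in $d$, or at most logarithmic in $d$, with sharp transitions in $\gamma$ (Theorem 2).
- For two classes with minority fraction $p$, the transitions are at $2$ and $1/p$. We also compute the worst case of the first transition for every number of classes (Theorem 3).
- If the output must itself be a Bregman divergence, the best factor for two balanced classes is of order $L$ (Theorem 4). Under the 0–1 loss, the best factor for two classes is exactly $2/p$ (Theorem 5).

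All lower bounds are unconditional and allow unlimited computation.

**Notation.** We write $\Omega=[-1,1]^d$, $[k]=\{1,\dots,k\}$ and $s^+=\max\{s,0\}$. The all-ones vector is $\mathbf 1$, and $\mathbb I[\cdot]$ is an indicator. There are $k\ge2$ classes with proportions $\pi_c>0$, and $r=\pi_{\max}/\pi_{\min}$. In planar examples the two labels are $\pm1$. The letter $C$ denotes absolute constants.

### 1.1 Connections to Existing Work

The closest guarantees are those of Siahkamari et al. (2020). For maxima of $K$ affine functions trained on $m$ independent comparisons, they bound the generalization gap by a term of order $KL\sqrt{\log(2d)/m}$. They also approximate smooth generating functions to accuracy $O(K^{-1/d})$. The first bound is vacuous when there is one piece per observation, and the second needs a smoothness bound that the penalty does not supply. Cilingir et al. (2020) and Lu et al. (2023) parameterize the generating function by neural networks. We know of no earlier lower bound on the approximation factor for this problem.

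Bousquet et al. (2019) determine optimal approximation factors in density estimation, and we follow their formulation of the question.

Our upper bounds use the fact that Bregman bisectors are hyperplanes (Banerjee et al., 2005). Averaging a similarity over a class to obtain a classifier goes back to Balcan and Blum (2006); see also Guo and Ying (2014). Bao et al. (2022) relate pairwise and ordinary errors for two classes. Our rounding of multiclass scores is close to that of Ramaswamy et al. (2018) for classification with abstention.

Our lower bounds use the usual no-free-lunch argument (Devroye et al., 1996). Storing information in a maximum of affine functions with nearly orthogonal slopes follows Feldman (2016). Foster et al. (2018) and Tian and Royset (2025) give negative results on uniform convergence of subgradients. Their derivatives are taken in the model parameter, whereas ours are taken in the data point.

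## 2 Bregman Divergence Learning with Lasso Penalty

Let $(x_i,y_i)_{i=1}^n$ be independent draws from a distribution $P$ on $\Omega\times[k]$. A convex $f:\mathbb R^d\to\mathbb R$, with a measurable choice of subgradients $\nabla f$, defines
$$D_f(x,x')\triangleq f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle .$$
Our results hold for every such choice. Define the pairwise hinge loss
$$\ell(s,y,y')\triangleq\begin{cases}s,&y=y',\\(2-s)^+,&y\ne y'.\end{cases}$$
After eliminating slack variables and rescaling $\lambda$, the program in Section 3.1 of Siahkamari et al. (2022) is
$$\begin{aligned}&\min_{z_i,a_i}\ \frac1{n^2}\sum_{i,j}\ell(s_{ij},y_i,y_j)+\lambda\sum_{l=1}^d\max_i|a_{i,l}|\\&\text{s.t. } s_{ij}=z_j-z_i-\langle a_i,x_j-x_i\rangle\ge0 .\end{aligned}\tag{1}$$
The estimate is $\hat f(x)=\max_i\{z_i+\langle a_i,x-x_i\rangle\}$. We measure any dissimilarity $g:\Omega^2\to[0,\infty)$ by the same loss on two new independent observations:
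$$R_P(g)\triangleq\mathbb E\,\ell(g(x,x'),y,y').$$
For two balanced classes, the zero divergence has risk $1$.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a distribution $P$ with $d=2$ and two balanced classes such that:*

1. *some maximum $f^*$ of two linear functions has $R_P(D_{f^*})\le\epsilon$;*
2. *almost surely, for all large $n$, every solution of (1) for every $\lambda\ge0$ has $R_P(D_{\hat f})\ge1-\epsilon$.*

The example places a few randomly labeled points on a line. The program can choose the slope across the line separately at each of them, according to its label. This makes a steep kink look harmless on the sample, although it is costly on new pairs. The proof is in Appendix A.2.

## 3 The Optimal Approximation Factor

We now allow any learner, including randomized ones whose output is not a Bregman divergence. Let
$$\mathrm{OPT}_L(P)\triangleq\inf_{\|f\|\le L}R_P(D_f).$$
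Fix $\pi$. Let $n_\gamma(\epsilon,L,d)$ be the least $n$ for which some learner, given these parameters, satisfies
$$\mathbb E\,R_P(\hat g)\le\gamma\,\mathrm{OPT}_L(P)+\epsilon\tag{2}$$
for every $P$ with class proportions $\pi$. It is infinite if there is no such $n$.

### 3.1 Two thresholds

Think of $u_c$ as the divergence from a point to class $c$. Define
$$\phi(u,y)\triangleq\sum_c\pi_c\,\ell(u_c,y,c),\qquad u\in[0,\infty)^k,$$
$$\psi(u,y)\triangleq\min\{\phi(u+t\mathbf 1,y):u+t\mathbf 1\ge0\},\qquad u\in\mathbb R^k.$$
The loss $\phi$ describes a predictor that knows the label of the second point. In $\psi$, the predictor may also shift all scores by an amount that depends on the label of the first point.

A *score distribution* is a finitely supported law $Q$ of $(u,y)\in[0,\infty)^k\times[k]$ with $y\sim\pi$. Let $B(Q)=\min_gR_Q(g)$ be the least pairwise risk when only the scores $u,u'$ are seen. Define $\alpha(\pi)$ and $\beta(\pi)$ as the smallest constants such that, for every score distribution,
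$$B(Q)\le\alpha(\pi)\,\mathbb E_Q\phi,\qquad B(Q)\le\beta(\pi)\,\mathbb E_Q\psi.\tag{3}$$
Since $\psi\le\phi$, we have $\alpha(\pi)\le\beta(\pi)$.

### 3.2 Algorithms

Let $\mathcal W_L$ be the set of affine maps $w:\Omega\to\mathbb R^k$ in which the $d+1$ coefficients of each $w_c$ have $\ell_1$ norm at most $2L$.

**Algorithm 1 (Pair histogram).**

1. Take a finite partition of $\Omega$.
2. On each pair of cells, set $\hat g$ to $0$ or $2$, whichever has smaller empirical loss.

**Algorithm 2 (Linear scores).**

1. On half of the sample, minimize $\mathbb E\,\psi(w(x),y)$ over $\mathcal W_L$ by one pass of exponentiated gradient. Let $\hat w$ be the average iterate.
2. Cut $[-2L,2L]^k$ into $m^k$ equal cubes, and partition $\Omega$ according to the cube containing $\hat w(x)$.
3. Run Algorithm 1 with this partition on the other half.

### 3.3 Analysis

**Theorem 2.** *Fix $\pi$ and $\gamma\ge1$.*

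1. *If $\gamma<\alpha(\pi)$, there are $\epsilon,L,d_0>0$ such that $n_\gamma(\epsilon,L,d)=\infty$ for all $d\ge d_0$. For two classes one may take $d_0=L=2$.*
2. *If $\alpha(\pi)\le\gamma<\beta(\pi)$, then $n_\gamma(\epsilon,L,d)\le\big\lceil64k\epsilon^{-2}\lceil10L/\epsilon\rceil^d\big\rceil$ for all $\epsilon,L,d$. Moreover, there are $\epsilon,L,c>0$ such that $n_\gamma(\epsilon,L,d)\ge e^{cd}$ for all large $d$.*
3. *If $\gamma\ge\beta(\pi)$, then $n_\gamma(\epsilon,L,d)=O(\log(2d))$ for all fixed $\epsilon,L>0$. Algorithm 2 attains this bound with $O(nd)$ arithmetic operations.*

For the upper bounds, we average $D_f(x,x')$ over $x'$ in each class. The resulting scores are Lipschitz in $x$, and they are affine up to a common shift. For the lower bounds, we realize any score distribution by a convex function that stores the labels. In fixed dimension it stores them in its gradients, which gives $\phi$. In high dimension it can also store exponentially many labels in its values, which gives $\psi$. The proof is in Appendix A.3.

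Next we evaluate the thresholds. Put $\alpha_2=\alpha_3=2$, and for $k\ge4$ put
$$q_k\triangleq\frac{1+\sqrt{(k-1)(k-2)/2}}{k},\qquad\alpha_k\triangleq\frac1{1-2q_k(2q_k-1)}.$$
Thus $\alpha_4=2$, $\alpha_5\approx2.101$, $\alpha_{10}=25/11$, and $\alpha_k$ increases to $1+\sqrt2$.

**Theorem 3.** *For every $\pi$ on $k$ classes,*
$$2\le\alpha(\pi)\le\alpha_k,\qquad 1+r\le\beta(\pi)\le r\,\alpha(\pi).$$
*For each $k$, some $\pi$ has $\alpha(\pi)=\alpha_k$. For two classes, $\beta(\pi)=1+r=1/\pi_{\min}$.*

The proof is in Appendix A.4. For balanced classes we have $r=1$. Lemma 4 below also shows that $k\psi$ is then the multiclass hinge loss of Crammer and Singer (2001). This gives the following consequence.

**Corollary 1.** *For any number of balanced classes, $\alpha(\pi)=\beta(\pi)$. Every factor attainable for all $\epsilon,L,d$ is attained by a linear multiclass support vector machine followed by a pair histogram, from $O(\log(2d))$ samples and in time $O(nd)$.*

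In comparison, one ADMM iteration for (1) already updates $n^2$ variables.

## 4 Proper Learning and the 0–1 Loss

Call a learner *proper* if it always outputs $D_{\hat f}$ for some convex $\hat f$. We place no restriction on $\|\hat f\|$. Such learners have no approximation factor independent of $L$.

**Theorem 4.** *Let $L\ge3$. For every $n$ and every proper learner, there is a distribution $P$ with $d=2$ and two balanced classes such that*
$$\mathrm{OPT}_L(P)\le\frac1{L-1},\qquad\mathbb E\,R_P(D_{\hat f})\ge\frac1{20}.$$
*Conversely, for every $\pi$ and $d$, a proper learner using $k$ affine pieces satisfies*
$$\mathbb E\,R_P(D_{\hat f})\le\frac{1+2L}{\pi_{\min}}\,\mathrm{OPT}_L(P)+CkL^2\sqrt{\frac{\log(2d)}n}.$$

The lower bounds in Theorems 1 and 4 use the fact that $\ell$ is unbounded. The impossibility of factor one does not depend on this. Siahkamari et al. introduce their problem through the 0–1 risk
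$$R^{01}_P(g)\triangleq\Pr\big(\mathbb I[y=y']=\mathbb I[g(x,x')\ge1]\big),$$
and here a single hyperplane gives the optimal factor.

**Theorem 5.** *Consider two classes with $p=\pi_{\min}$. A learner that fits one halfspace satisfies*
$$\mathbb E\,R^{01}_P(\hat g)\le\frac2p\inf_{f\text{ convex}}R^{01}_P(D_f)+C\sqrt{d/n}.$$
*For each $\gamma<2/p$ there is $\epsilon>0$ such that no learner satisfies the 0–1 version of (2) at any sample size, even for $d=2$ and $L=5$.*

Both proofs are in Appendix A.5.

## 5 Conclusion

We determined how far a distribution-free guarantee for Lasso-penalized convex functions extends from regression to Bregman divergences. Factor one is impossible, the optimal factor lies between $2$ and $1+\sqrt2$, and for balanced classes linear scores attain it.

Our results concern pairwise risk, and the hard distributions are singular. They do not rule out factor one under a bound on the density, and they do not address nearest neighbor accuracy. A closed form for the two thresholds at every $\pi$ remains open.

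## Appendix A. Derivations

### A.1 Tools for the lower bounds

We repeatedly use the identity
$$\min_{s\ge0}\{qs+(1-q)(2-s)^+\}=2\min\{q,1-q\},\tag{4}$$
where the minimum is attained at $0$ or $2$. In particular, a pair whose labels agree with conditional probability $1/2$ costs at least $1$.

We also use a strict form of the usual convex interpolation conditions (Boyd and Vandenberghe, 2004). Attach an affine function $T_\xi$ to each member $\xi=(x,y)$ of a finite set of labeled points. Suppose that
$$\text{for all }\xi,\xi',\quad\text{either }T_{\xi'}=T_\xi\text{ or }T_{\xi'}(x)<T_\xi(x).\tag{5}$$
Then $f=\max_\xi T_\xi$ equals $T_\xi$ near $x$. Hence
$$D_f(x,x')=T_\xi(x)-T_{\xi'}(x),\qquad\|f\|\le\sum_l\max_\xi|\partial_lT_\xi|.$$

Let $\bar P=\sum_s\mu_s\bar P_s$ be a finite mixture in which each component has a single label. Draw $N$ independent points from each $\bar P_s$ and give each of them mass $\mu_s/N$. We call the resulting random distribution $P_N$. It has the same class proportions as $\bar P$.

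**Lemma 1.** *Suppose a learner receives $n$ samples from $P_N$ and outputs a member of a set $\mathcal G$. For any nonnegative pairwise loss,*
$$\mathbb E\,R_{P_N}(\hat g)\ge\Big(1-\frac{(n+2)^2}N\Big)\inf_{g\in\mathcal G}R_{\bar P}(g),$$
*where the expectation includes the choice of $P_N$.*

*Proof.* Generate each of the $n$ training points and two test points by choosing a component and an independent uniform index in $[N]$. The indices are distinct with probability at least $1-(n+2)^2/N$. Conditionally on this event, the points are independent draws from $\bar P$. ∎

**Lemma 2.** *Let $K\ge1$ and $\delta>0$. Consider finitely many points of $[-1,1]^2\times\{\pm1\}$, each with $x_2=0$ or $yx_2\ge1/K$. Suppose that no point with $x_2=0$ shares its first coordinate with another point. Then there is a convex $f$, differentiable at all these points, with $\|f\|\le K+2\delta$ and*
$$\ell(D_f(x,x'),y,y')\le4\delta+2\,\mathbb I[x_2=0,\ y\ne y']$$
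*for every pair.*

*Proof.* Let $T_\xi(v)=\delta(2x_1v_1-x_1^2)+Kyv_2$. Then
$$T_\xi(x)-T_{\xi'}(x)=\delta(x_1-x_1')^2+2Kyx_2\,\mathbb I[y\ne y'].$$
Both terms are nonnegative. By hypothesis they both vanish only if $x_1=x_1'$ and $y=y'$, in which case $T_\xi=T_{\xi'}$. So (5) holds. The first term is at most $4\delta$. The second is at least $2$ when $y\ne y'$ and $x_2\ne0$. ∎

**Lemma 3.** *Let $f$ be convex on $\mathbb R^2$, let $F(t)=f(0,t)$, and let $0<s<1$. Put $\Delta=F'_+(s)-F'_-(-s)$, using one-sided derivatives. For any choice of subgradients and any $x'$,*
$$D_f((0,s),(0,-s))+D_f((0,-s),(0,s))\le2s\Delta,$$
$$D_f((0,1),x')+D_f((0,-1),x')\ge(1-s)\Delta.$$

*Proof.* The first sum equals $2s\,(\partial_2f(0,s)-\partial_2f(0,-s))$, which is at most $2s\Delta$. For the second, $G(t)=D_f((0,t),x')$ is nonnegative, convex, and differs from $F$ by an affine function. Add the inequalities $G(1)\ge(1-s)G'_+(s)$ and $G(-1)\ge-(1-s)G'_-(-s)$. ∎

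### A.2 Proof of Theorem 1 (inconsistency)

Set
$$\nu=\frac\epsilon{12},\qquad\eta=\frac{\nu^2}8,\qquad K=\frac8{\nu^2\eta},\qquad\tau=\frac\nu{24K}.$$
Let $y$ be a fair sign. Given $y$, draw $x$ as follows.

| Type | Location | Probability |
|---|---|---|
| I | $(t,0)$, with $t$ uniform on $[-\tau,\tau]$ | $\eta$ |
| II | $(0,2y/K)$ | $\nu$ |
| III | $(0,y)$ | $\nu$ |
| IV | $(y\tau,y/K)$ | $1-\eta-2\nu$ |

For $f^*(x)=|x_1|/\tau$, the divergence lies in $[0,2]$ on the support. Pairs of type IV points have zero loss. Hence $R_P(D_{f^*})\le4(\eta+2\nu)\le\epsilon$.

Let $\hat\eta$ be the sample fraction of type I, and let $\hat\nu_\pm$ be the fractions of type II with each label. Put $\delta=\nu^2/32$. Almost surely Lemma 2 applies to the set of sample points, and for all large $n$
$$2\hat\eta+4\delta<2\hat\nu_+\hat\nu_-,\tag{6}$$
because the two sides converge to $3\nu^2/8$ and $\nu^2/2$. Lemma 2 gives a feasible point of (1) with training loss at most $2\hat\eta+4\delta$ and penalty at most $2K$.

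Take any $\lambda\ge0$ and any solution of (1). Its constraints imply $\hat f(x_i)=z_i$ and $a_i\in\partial\hat f(x_i)$. Define $F$ and $\Delta$ as in Lemma 3, for $\hat f$ and $s=2/K$.

First suppose $\Delta\ge\nu K$. Consider pairs with equal labels, $x$ of type III and $x'$ of type I. By Lemma 3,
$$R_P(D_{\hat f})\ge\frac\nu2\cdot\frac\eta2\Big(1-\frac2K\Big)\Delta\ge\frac{\nu^2\eta K}8=1.$$

Now suppose $\Delta<\nu K$. By Lemma 3, two type II sample points with opposite labels have total loss at least $4-4\nu\ge2$ over their two orders. The training loss is therefore at least $2\hat\nu_+\hat\nu_-$. By (6), this exceeds the loss of the feasible point above. Optimality then forces a smaller penalty, so $\|\hat f\|\le2K$.

Let $g^\pm$ be any subgradients at the type IV points $\pm(\tau,1/K)$. Convexity and the bound on $\|\hat f\|$ give
$$g_2^+\le K\big[\hat f(\tau,2/K)-\hat f(\tau,1/K)\big]\le F'_+(2/K)+4K^2\tau.$$
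Similarly, $g_2^-\ge F'_-(-2/K)-4K^2\tau$. The two divergences between these points therefore sum to
$$\langle g^+-g^-,(2\tau,2/K)\rangle\le8K\tau+\frac2K(\Delta+8K^2\tau)\le3\nu.$$
It follows that $R_P(D_{\hat f})\ge\frac14(1-3\nu)^2(4-3\nu)\ge1-7\nu\ge1-\epsilon$. ∎

### A.3 Proof of Theorem 2 (the three regimes)

We first give four lemmas for the upper bounds. Write
$$\chi(u,y)\triangleq\Big(2+u_y-\min_{c\ne y}u_c\Big)^+$$
for the Crammer–Singer loss with margin $2$, where small scores indicate likely classes.

**Lemma 4.** *In the norm $\|u\|_\infty$, the loss $\phi$ is 1-Lipschitz, and $\psi$ and $\chi$ are convex and 2-Lipschitz. Moreover, $\pi_{\min}\chi(u,y)\le\psi(u,y)\le\pi_y\chi(u,y)$.*

*Proof.* The claims about $\phi$ and $\chi$ are immediate. The function $\psi$ is a partial minimum of a convex function over a convex set, so it is convex. It is 2-Lipschitz because
$$\psi(u,y)=\min_{t\ge0}\phi\big(u+(t-\min_cu_c)\mathbf 1,\,y\big).$$

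For $u\ge0$ we have
$$\phi(u,y)\ge\pi_{\min}\big[u_y+(2-\min_{c\ne y}u_c)^+\big]\ge\pi_{\min}\chi(u,y).$$
Since $\chi$ is invariant under shifts, the lower bound follows. For the upper bound, take $t=\max\{-u_y,\,2-\min_{c\ne y}u_c\}$ in the definition of $\psi$. ∎

**Lemma 5.** *Let $\|f\|\le L$ and $u_c(x)=\mathbb E[D_f(x,x')\mid y'=c]$. Then $u\ge0$, the map $u$ is $2L$-Lipschitz in the sup norms, and some $w\in\mathcal W_L$ satisfies*
$$R_P(D_f)\ge\mathbb E\,\phi(u(x),y)\ge\mathbb E\,\psi(w(x),y).$$

*Proof.* Each $D_f(\cdot,x')$ is nonnegative and $2L$-Lipschitz, and it vanishes at $x'$. This gives the first two claims, and also $0\le u_c(0)\le2L$. The first inequality is Jensen's inequality, conditionally on $(x,y,y')$.

Put $w_c(x)=u_c(x)-f(x)+f(0)-L$. This function is affine, with slope $-\mathbb E[\nabla f(x')\mid y'=c]$ and intercept in $[-L,L]$. Thus $w\in\mathcal W_L$. Since $u(x)-w(x)$ is a multiple of $\mathbf 1$, the second inequality follows. ∎

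**Lemma 6.** *Fix a partition with $M$ cells, and let $B$ be the least risk of a dissimilarity that is constant on pairs of cells. Algorithm 1 has expected risk at most $B+4\sqrt{kM/n}$.*

*Proof.* By (4), $B$ is attained with values in $\{0,2\}$. Let $Z$ be the $\ell_1$ distance between the empirical and true laws of (cell, label). Cauchy–Schwarz gives $\mathbb EZ\le\sqrt{kM/n}$. The corresponding laws of pairs have total variation distance at most $Z$. Losses lie in $[0,2]$, so empirical and true risks differ by at most $2Z$. The empirical minimizer therefore has risk at most $B+4Z$. ∎

**Lemma 7.** *For $\varphi\in\{\psi,\chi\}$, one pass of exponentiated gradient over $n$ samples returns $\hat w\in\mathcal W_L$ with*
$$\mathbb E\,\varphi(\hat w(x),y)\le\min_{w\in\mathcal W_L}\mathbb E\,\varphi(w(x),y)+CkL\sqrt{\log(2d)/n}.$$

*Proof.* On an $\ell_1$ ball of radius $2L$ in $\mathbb R^{d+1}$, exponentiated gradient has regret at most $CLG\sqrt{n\log(2d)}$ against linear losses whose coefficients are bounded by $G$ (Kivinen and Warmuth, 1997; Shalev-Shwartz, 2012). Run one copy for each $w_c$, using the corresponding block of a subgradient of the current sample's loss. Lemma 4 gives $G=2$. Sum the regrets, take expectations, and apply convexity to the average iterate. ∎

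**Upper bound for $\gamma\ge\alpha(\pi)$.** Cut $\Omega$ into $m^d$ equal cubes, and let $\bar x$ be the center of the cube containing $x$. Given $\|f\|\le L$, let $Q$ be the law of $(u(\bar x),y)$. By (3) and Lemma 5, the quantity $B$ in Lemma 6 satisfies
$$B\le B(Q)\le\alpha(\pi)\big(R_P(D_f)+2L/m\big).$$
Theorem 3, which is proved independently below, gives $\alpha(\pi)<5/2$. Therefore
$$\mathbb E\,R_P(\hat g)\le\alpha(\pi)\,\mathrm{OPT}_L(P)+5L/m+4\sqrt{km^d/n}.$$
Choose $m=\lceil10L/\epsilon\rceil$ and $n\ge64km^d/\epsilon^2$.

**Upper bound for $\gamma\ge\beta(\pi)$.** Run Algorithm 2 with $n$ samples in each half, and condition on $\hat w$. Round $\hat w(x)$ to the center of its cube and add $2L\mathbf 1$. This produces a score distribution and changes $\psi$ by at most $4L/m$. By (3) and Lemmas 5–7,
$$\mathbb E\,R_P(\hat g)\le\beta(\pi)\Big(\mathrm{OPT}_L(P)+CkL\sqrt{\tfrac{\log(2d)}n}+\tfrac{4L}m\Big)+4\sqrt{\tfrac{km^k}n}.$$
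A choice of $m$ independent of $d$ and $n=O(\log(2d))$ give (2). Each sample costs $O(d)$ operations.

**Lower bound for $\gamma<\alpha(\pi)$.** Choose $Q$ and $\epsilon>0$ with $B(Q)\ge\gamma\mathbb E_Q\phi+3\epsilon$. Let its score vectors be $u^1,\dots,u^m$, with entries at most $U\ge1$. Choose an integer $h\ge2$ such that $\delta=h^{-1/2}$ satisfies $\gamma(U+2)\delta\le\epsilon$.

To define $\bar P$, draw $(u,y)\sim Q$. If $u=u^j$, let $v\in(\mathbb R^h)^m$ have an independent uniform unit vector in block $j$ and zeros elsewhere. Set $x=(u/U,v)$. The components of $\bar P$ are indexed by $(u,y)$. Given $u$, the vector $v$ is independent of $y$, so $\inf_gR_{\bar P}(g)=B(Q)$.

To each point $\xi'$ of $P_N$ attach the affine function
$$T_{\xi'}(x)=-u_{y'}-\delta+(u'_{y'}+\delta)\langle v,v'\rangle .$$
It vanishes at its own point. At another point of $P_N$ it equals
$$\begin{cases}-(u_{y'}+\delta),&u\ne u',\\-(u_{y'}+\delta)(1-\langle v,v'\rangle),&u=u'.\end{cases}$$
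Both values are negative almost surely, so (5) holds. The resulting $f$ has $\|f\|\le L\triangleq kU+mh(U+1)$, independently of $N$.

A point paired with itself has zero loss. For distinct draws,
$$|D_f(x,x')-u_{y'}|\le\delta+(U+1)|\langle v,v'\rangle|,$$
and $\mathbb E|\langle v,v'\rangle|\le\delta$. Since $\ell$ is 1-Lipschitz and $\mathbb E\,\ell(u_{y'},y,y')=\mathbb E_Q\phi$, we get
$$\mathbb E\,\mathrm{OPT}_L(P_N)\le\mathbb E_Q\phi+(U+2)\delta.$$
If a learner satisfied (2), Lemma 1 would give
$$\big(1-(n+2)^2/N\big)B(Q)\le\gamma\mathbb E_Q\phi+2\epsilon\le B(Q)-\epsilon.$$
This fails for large $N$. Adding zero coordinates covers every $d\ge k+mh$.

For two classes, $\alpha(\pi)=2$ by Theorem 3, and the plane suffices. Spread mass $\eta/2$ of each class uniformly on $[-1,1]\times\{0\}$, and put the rest of class $y$ at $(0,y)$. Lemma 2 with $K=1$ and $\delta\to0$ gives $\mathrm{OPT}_2(P_N)\le\eta$ almost surely. By (4), pairs containing a point of the segment force $R_{\bar P}(g)\ge2\eta-\eta^2$ for every $g$. Take $\eta<\min\{2-\gamma,2\pi_{\min}\}$ and apply Lemma 1.

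**Lower bound for $\gamma<\beta(\pi)$.** Choose $Q$ and $\epsilon>0$ with $B(Q)\ge\gamma\mathbb E_Q\psi+4\epsilon$, and let $U\ge1$ bound its scores. Let $t=t(u,y)$ attain the minimum defining $\psi$. Put $V=1+\max(u_y+t)$, with the maximum over the support of $Q$. Choose $0<\delta\le1/2$ with $\gamma(1+4V)\delta\le\epsilon$.

Let $h=d-k$. Define $\bar P$ by $x=(u/U,v)$, where $(u,y)\sim Q$ and $v$ is an independent uniform element of $\{\pm1\}^h$. Again $\inf_gR_{\bar P}(g)=B(Q)$. Take $N=\lceil e^{\delta^2h/8}\rceil$. By Hoeffding's inequality, all distinct draws in $P_N$ satisfy $|\langle v,v'\rangle|\le\delta h$, except with probability at most
$$|\operatorname{supp}Q|^2N^2e^{-\delta^2h/2}=o(1)\qquad(d\to\infty).$$
When they do, set
$$T_{\xi'}(x)=-u_{y'}+(u'_{y'}+t'+\delta)\,\frac{\langle v,v'\rangle/h-\delta}{1-\delta}.$$
The value of $T_\xi$ at its own point is $t+\delta$. Every other piece is at most $-u_{y'}\le t$ there, so (5) holds. The resulting $f$ has $\|f\|\le L\triangleq kU+2V$, independently of $d$. For distinct draws,
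$$0\le D_f(x,x')-(u_{y'}+t)\le(1+4V)\delta.$$
On the exceptional event use $f=0$, whose risk is at most $2$. Hence
$$\mathbb E\,\mathrm{OPT}_L(P_N)\le\mathbb E_Q\psi+(1+4V)\delta+o(1).$$
For large $d$, (2) and Lemma 1 imply $(1-(n+2)^2/N)B(Q)\le B(Q)-\epsilon$. Since $B(Q)\le1$, this requires $(n+2)^2\ge\epsilon N$, which is exponential in $d$. ∎

### A.4 Proof of Theorem 3 (values of the thresholds)

**Lemma 8.** *Let $k\ge4$ and $\sigma_k(q)=q^2+(1-q)^2/(k-1)$. For $q\in[1/2,1]$,*
$$\Psi(q)\triangleq(\alpha_k-1)\sigma_k(q)-\alpha_kq(2q-1)+(2\sigma_k(q)-1)^+\ge0.$$

*Proof.* On this interval $\sigma_k(q)$ increases in $q$ and decreases in $k$, and $\sigma_k(q_k)=1/2$. Hence $q_k$ increases to $1/\sqrt2$, and $\alpha_k\ge\alpha_4=2$.

On each of $[1/2,q_k]$ and $[q_k,1]$, the function $\Psi$ is a quadratic with leading coefficient at most $\frac43(\alpha_k+1)-2\alpha_k\le0$. It is therefore concave on each interval. At the endpoints, $\Psi(1/2)>0$ and $\Psi(1)=0$, while $\Psi(q_k)=0$ by the definition of $\alpha_k$. ∎

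**The bound $\alpha(\pi)\le\alpha_k$.** Given $Q$, let $S_c$ be the set of scores at which class $c$ has conditional probability greater than $1/2$. These sets are disjoint. Put
$$M_{cj}=Q(u\in S_c,\,y=j),\quad m_c=\sum_jM_{cj},\quad s_c=\sum_jM_{cj}^2,\quad e_c=\pi_c-M_{cc}.$$
Applying (4) to each coordinate of $u$ gives
$$\tfrac12\mathbb E_Q\phi\ge\sum_c\pi_c^2-\sum_c\pi_c(2M_{cc}-m_c).$$
To bound $B(Q)$, start from $g=2$ and switch to $g=0$ on $S_c\times S_c$ whenever this lowers the risk. This gives
$$\tfrac12B(Q)\le\sum_c\pi_c^2-\sum_c(2s_c-m_c^2)^+.$$
Since $e_c\ge\sum_{j\ne c}M_{jc}$, we also have $\sum_c\pi_c^2\ge\sum_c(s_c+2M_{cc}e_c)$. Combining the three inequalities,
$$\begin{aligned}\tfrac12\big(\alpha_k\mathbb E_Q\phi-B(Q)\big)\ge{}&\sum_c\Big[(\alpha_k-1)s_c-\alpha_kM_{cc}(2M_{cc}-m_c)+(2s_c-m_c^2)^+\Big]\\&+\sum_ce_c(\alpha_km_c-2M_{cc}).\end{aligned}$$
The last sum is nonnegative because $\alpha_k\ge2$. A bracket with $m_c=0$ vanishes. Otherwise put $q=M_{cc}/m_c>1/2$. Cauchy–Schwarz gives $s_c\ge m_c^2\sigma_k(q)$, so the bracket is at least $m_c^2\Psi(q)\ge0$. For $k<4$, use $\sigma_4$ in this last step.

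**Equality.** For $k\ge4$, let $\pi_1=q_k$ and let the other classes have equal mass. Take the constant score $u=(0,2,\dots,2)$. Two labels agree with probability $\sigma_k(q_k)=1/2$, so $B(Q)=1$. On the other hand,
$$\mathbb E_Q\phi=2q_k(1-q_k)+\frac{2(1-q_k)^2}{k-1}=\frac1{\alpha_k}.$$
For $k<4$, equality follows from the next example.

**The bounds $\alpha(\pi)\ge2$ and $\beta(\pi)\ge1+r$.** Number the classes so that $\pi_1=\pi_{\max}$ and $\pi_2=\pi_{\min}$. Give mass $\eta$ of each of these two classes the score $u^0=(0,0,2,\dots,2)$. Give all remaining points of class $c$ the score $u^c$, which is $0$ in coordinate $c$ and $2$ elsewhere.

Only $u^0$ incurs a loss. Using the shifts $t=0$ for label 1 and $t=2$ for label 2, we find
$$\mathbb E_Q\phi=2\eta(\pi_1+\pi_2),\qquad\mathbb E_Q\psi\le4\eta\pi_2.$$
If one point has score $u^0$ and the other has score $u^0$, $u^1$ or $u^2$, their labels agree with probability $1/2$. Thus $B(Q)\ge4\eta(\pi_1+\pi_2-\eta)$. Let $\eta\to0$.

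**The bound $\beta(\pi)\le r\alpha(\pi)$.** Given $u$, let $j$ index a smallest entry, and let $\rho$ be the gap to the second smallest. Put $\tilde u_j=(2-\rho)^+$ and $\tilde u_c=2$ for $c\ne j$. Then
$$\sum_c\ell(\tilde u_c,y,c)=\begin{cases}(2-\rho)^+,&y=j,\\2+\min\{2,\rho\},&y\ne j.\end{cases}$$
In both cases this is at most $\chi(u,y)$. Lemma 4 gives $\phi(\tilde u,y)\le r\psi(u,y)$. Let $\tilde Q$ be the law of $(\tilde u,y)$. Since $\tilde u$ is a function of $u$,
$$B(Q)\le B(\tilde Q)\le r\,\alpha(\pi)\,\mathbb E_Q\psi.$$

**Two classes.** Encode the labels 1 and 2 by $\sigma=1$ and $\sigma=-1$. Let $b$ be $(u_2-u_1)/2$ clipped to $[-1,1]$. The dissimilarity $1-bb'$ has loss $1-\sigma\sigma'bb'$. Therefore
$$B(Q)\le1-(\mathbb E\,\sigma b)^2\le2\,\mathbb E(1-\sigma b)\le\mathbb E_Q\chi\le\mathbb E_Q\psi/\pi_{\min}.$$
This matches the lower bound $1+r=1/\pi_{\min}$. ∎

### A.5 Proofs of Theorems 4 and 5

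**Lower bound in Theorem 4.** Put $K=L-1$, $\eta=1/K$ and $\mu=(1-\eta)/4$. For each label $y$, let $\bar P$ put mass $\eta/2$ uniformly on $[-1,1]\times\{0\}$, mass $\mu$ at $(0,y/K)$, and mass $\mu$ at $(0,y)$. Form $P_N$ from these six components. Lemma 2 with $\delta\to0$ gives $\mathrm{OPT}_L(P_N)\le\eta$ almost surely.

For any convex $f$, apply Lemma 3 with $s=1/K$. Count the pairs between the points $(0,\pm1/K)$, and the equal-label pairs with $x=(0,\pm1)$ and $x'$ on the segment. This gives
$$R_{\bar P}(D_f)\ge\mu^2\Big(4-\frac{2\Delta}K\Big)+\frac{\mu\eta}2(1-\eta)\Delta=4\mu^2\ge\frac1{16}.$$
By Lemma 1 with $N$ large, some realization of $P_N$ has both required properties.

**Upper bound in Theorem 4.** Apply Lemma 7 with $\chi$, and output $\hat f=-\min_c\hat w_c$. Every tangent of $\hat f$ is a convex combination of the functions $-\hat w_c$. Hence every pair has loss at most $4L$.

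If $\chi(\hat w(x'),y')<2$, then $y'$ is the unique minimizing class at $x'$. In that case
$$D_{\hat f}(x,x')=\hat w_{y'}(x)-\min_c\hat w_c(x),$$
and the loss is at most $\chi(\hat w(x),y)$, whether or not $y=y'$. By Markov's inequality, the other case has probability at most $\frac12\mathbb E\chi$. Therefore $R_P(D_{\hat f})\le(1+2L)\,\mathbb E\chi(\hat w(x),y)$.

Lemmas 4 and 5 give $\min_{\mathcal W_L}\mathbb E\chi\le\mathrm{OPT}_L(P)/\pi_{\min}$, and Lemma 7 completes the proof. ∎

**Upper bound in Theorem 5.** Fix $f$, and draw one point $x'_+$ and one point $x'_-$ from the two classes. Predict $+1$ when $D_f(x,x'_+)<D_f(x,x'_-)$. The term $f(x)$ cancels, so this rule is a halfspace, possibly a trivial one.

If the rule errs at $(x,y)$, then $D_f$ misjudges at least one of the pairs $(x,x'_+)$ and $(x,x'_-)$. Averaging over the two draws shows that some halfspace has classification error at most $R^{01}_P(D_f)/p$.

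Empirical risk minimization over halfspaces returns $\hat h$ with expected excess error at most $C\sqrt{d/n}$ (Devroye et al., 1996). Output $\hat g(x,x')=\mathbb I[\hat h(x)\ne\hat h(x')]$. Its pairwise error is at most twice the error of $\hat h$.

**Lower bound in Theorem 5.** Let $-1$ be the minority label, and write $e=(1,0)$. Put mass $\eta/2$ of each class at $v-e$, where $v$ is uniform on a short arc of the unit circle around $e$. Put the remaining majority mass at $-e$ and the remaining minority mass at $e$.

To the points of $P_N$ attach
$$T_{-e}(x)=0,\qquad T_e(x)=4x_1+\tfrac12,\qquad T_{v,y}(x)=1-y\tau+s_y(\langle v,x+e\rangle-1),$$
where $s_{+1}=3/2$ and $s_{-1}=3$. For two distinct arc points, the difference $T_\xi(x)-T_{\xi'}(x)$ is
$$(y'-y)\tau+s_{y'}(1-\langle v,v'\rangle).$$
It is positive for a sufficiently small $\tau>0$, chosen after $P_N$. As the arc length and $\tau$ tend to zero, the other differences approach the following values. The entry $1-y\tau$ and the two zeros are exact.

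| | $x'=-e$ | $x'=e$ | $x'$ on arc, $y'=+1$ | $x'$ on arc, $y'=-1$ |
|---|---|---|---|---|
| $x=-e$ | $0$ | $7/2$ | $1/2$ | $2$ |
| $x=e$ | $9/2$ | $0$ | $2$ | $1/2$ |
| $x$ on arc | $1-y\tau$ | $1/2$ | | |

For a fixed, sufficiently short arc, (5) therefore holds and $\|f\|\le5$. Apart from pairs of two arc points, thresholding at $1$ errs only when $x$ is an arc point with label $+1$ and $x'=e$. Hence
$$R^{01}_{P_N}(D_f)\le p\eta/2+\eta^2.$$
Under $\bar P$, any predictor errs with probability $1/2$ on pairs containing an arc point, so its risk is at least $\eta-\eta^2/2$. The ratio of this bound to the previous one tends to $2/p$ as $\eta\to0$. Fix $\eta$ so that the ratio exceeds $\gamma$, and apply Lemma 1 with $N\to\infty$. ∎
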